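# Stable Degeneracy and a Sharp Constraint Qualification for Single-Input Control-Affine Problems with Pointwise Higher Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximum Principle (MP) may degenerate when the initial state lies on the boundary of a state constraint. Lopes and Fontes [LF08] proposed constraint qualifications to prevent this for constraints of higher index. We ask how far their conclusion extends when the index is prescribed at the initial state only, for smooth control-affine systems with one bounded input. At points of index one in general position we give a complete answer. An explicit condition on three second-order Lie derivatives is necessary and sufficient for a nondegenerate MP to hold for all costs and horizons, provided that admissible processes exist. When it fails, only minimizers that start along one exceptional boundary arc can be degenerate. On short horizons that arc is a degenerate minimizer for an open half-space of costs, and we find the exact Hölder exponent of the value under relaxation of the constraint. This describes initial degeneracy for generic systems of this class in dimension three. For every index $k\ge1$ we also construct an open set of systems that are degenerate at a point of index $k$, although the pointwise forms of the conditions in [LF08] hold.

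**Keywords:** optimal control; maximum principle; degeneracy; higher index state constraints; structural stability.

## 1 Introduction

We study the problem

$$
\begin{array}{lll}
(P) & \text{Minimize} & g(x(T))\\
& \text{subject to} & \dot x=f_0(x)+uf_1(x),\quad |u(t)|\le 1\quad \text{a.e. } t\in[0,T],\\
&& x(0)=x_0,\\
&& h(x(t))\le 0\quad \forall t\in[0,T],
\end{array}
$$

under the following standing hypotheses.

**H1** The vector fields $f_0,f_1$ on $\mathbb R^n$ and the function $h:\mathbb R^n\to\mathbb R$ are $C^\infty$.

**H2** The cost $g$ is $C^1$.

**H3** $h(x_0)=0$.

A *control* is a measurable function with values in $[-1,1]$. A process $(x,u)$ is *admissible* if it satisfies the state constraint. A *strong local minimizer* is an admissible process that is optimal among admissible processes with uniformly close trajectories. All our arguments take place near one trajectory or on a short time interval, so in the proofs we may assume that $f_0,f_1$ have compact support.

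Let $\Phi(t,s)$ be the transition matrix of the variational equation along an admissible process $(\bar x,\bar u)$. A *multiplier* is a nonzero pair $(\lambda,\mu)$ with the following properties: $\lambda\ge0$; $\mu$ is a finite nonnegative measure on the contact set $E=\{t:h(\bar x(t))=0\}$; and for a.e. $t$ the value $\bar u(t)$ maximizes $u\mapsto u\,q(t)f_1(\bar x(t))$ over $[-1,1]$, where

$$
q(t)=-\lambda g_x(\bar x(T))\Phi(T,t)-\int_{[t,T]}h_x(\bar x(s))\Phi(s,t)\,\mu(ds).
$$

The MP [Vin00] says that every strong local minimizer has a multiplier. By Fubini's theorem, the maximum condition is equivalent to

$$
\lambda g_x(\bar x(T))z_u(T)+\int h_x(\bar x(t))z_u(t)\,\mu(dt)\ge0\quad\text{for every control }u, \tag{1}
$$

where $z_u(t)=\int_0^t\Phi(t,s)f_1(\bar x(s))(u-\bar u)(s)\,ds$.

## 2 Preliminaries

Vector fields act on functions as derivations, and $[f_0,f_1]=f_0f_1-f_1f_0$. Throughout,

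$$
y=-h,\qquad w(t)=\int_0^tu(s)\,ds .
$$

Thus the constraint reads $y\ge0$. Decorations pass from $u$ to $w$ and $x$, and we often describe a control by its primitive $w$. We write $v^\pm=\max\{\pm v,0\}$. All $O(\cdot)$ terms are uniform over controls.

The first lemma is a form of Goh's transformation [Goh66].

**Lemma 2.1** *Let $u,\bar u$ be controls, $v=w-\bar w$ and $\varphi\in C^1$. Then*

$$
\varphi(x(t))-\varphi(\bar x(t))=\beta_\varphi(t)v(t)-\int_0^t\Gamma_\varphi(t,s)v(s)\,ds. \tag{2}
$$

*Here, with $x^\theta,\Phi^\theta$ corresponding to $u^\theta=\bar u+\theta(u-\bar u)$,*

$$
\beta_\varphi(t)=\int_0^1f_1\varphi(x^\theta(t))\,d\theta,\qquad
\Gamma_\varphi(t,s)=\int_0^1\varphi_x(x^\theta(t))\Phi^\theta(t,s)[f_0,f_1](x^\theta(s))\,d\theta .
$$

*If the coefficients are computed along $\bar x$ alone, the right side of (2) equals $\varphi_x(\bar x(t))z_u(t)$.*

**Proof.** We have $\partial_\theta x^\theta(t)=\int_0^t\Phi^\theta(t,s)f_1(x^\theta(s))\dot v(s)\,ds$. The $s$-derivative of $\Phi^\theta(t,s)f_1(x^\theta(s))$ is $\Phi^\theta(t,s)[f_0,f_1](x^\theta(s))$. Integrate by parts in $s$, apply the chain rule, and integrate in $\theta$. ∎

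We write $\beta,\Gamma$ for $\beta_y,\Gamma_y$. Applied to the coordinate functions, (2) gives

$$
|x(t)-\bar x(t)|\le C\Big(|v(t)|+\int_0^t|v|\Big). \tag{3}
$$

We also use the Chen–Fliess expansion. For a word $I=i_1\dots i_j$ in the letters $0,1$, put $f_I=f_{i_1}\cdots f_{i_j}$. With $u_0=1$ and $u_1=u$, let $u_I(s,t)$ be the integral of $u_{i_1}(s_1)\cdots u_{i_j}(s_j)$ over $s<s_1<\dots<s_j<t$. For smooth $\varphi$, repeated integration gives

$$
\varphi(x(t))=\sum_{|I|<m}f_I\varphi(x_0)\,u_I(0,t)+\sum_{|I|=m}\int_{0<s_1<\dots<s_m<t} f_I\varphi(x(s_1))\prod_l u_{i_l}(s_l)\,ds. \tag{4}
$$

Apply the same expansion to the flow from $s$ to $t$, differentiate it along a smooth field $Z$, and expand the result at $x(s)$. This gives

$$
\varphi_x(x(t))\Phi(t,s)Z(x(s))=\sum_{|I|+|J|\le m}f_IZf_J\varphi(x_0)\,u_I(0,s)u_J(s,t)+O(t^{m+1}). \tag{5}
$$

## 3 Degeneracy and Constraint Qualifications

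By H3, the pair $(0,\delta_0)$ is a multiplier for every admissible process. We call a minimizer *nondegenerate* if it has a multiplier with

$$
\lambda+\mu((0,T])>0, \tag{6}
$$

and *degenerate* otherwise.

The usual constraint qualifications that yield (6) ask for a velocity that points inward, either absolutely or relative to the optimal velocity. See [FV94, AA97, FFV99, RV00] and the later refinements [LFP13, FF15]. No such velocity exists at $x_0$ when all velocities there are tangent to the boundary.

Qualifications of higher order were introduced for linear problems in [Fon05] and for nonlinear ones in [LF08]. Karamzin and Pereira [KP23] developed a maximum principle for constraints of a fixed higher order. In these works the lower time derivatives of the constraint do not involve the control. At points where the velocities merely happen to be tangent, Colombo, Khalil and Rampazzo [CKR21] constructed neighbouring feasible trajectories for symmetric systems with a transversal Lie bracket. Our systems have a drift, and we shall see that a transversal bracket does not then prevent degeneracy.

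Degenerate minimizers are known to exist. The classical example, attributed to Dubovitskii and Dubovitskii (see [AA97]), is the case $\gamma=1$ of Example 4.2 below. A related example with a mixed constraint is analysed in [BC26]. Such examples leave open which systems admit degenerate minimizers, which minimizers these are, and whether they survive a perturbation of the data. These are the questions treated here.

## 4 Problems with Pointwise Higher Index

### 4.1 The index at a point

We count the index as in the constraint qualifications of [Fon05, LF08], so that a position constraint on a double integrator has index one.

**Definition 4.1** *The constraint has* index $k$ at $x_0$ *if $f_Ih(x_0)=0$ for all words with $|I|\le k$, while $f_Ih(x_0)\ne0$ for some word of length $k+1$ containing the letter $1$. The index is* uniform *if, in addition, $f_1f_0^jh\equiv0$ near $x_0$ for all $j<k$.*

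Uniformity requires identities on an open set, and small perturbations destroy it. The index at a point involves only finitely many equations, whose solutions can persist.

Put $h^{(j)}(x,u)=(f_0+uf_1)^jh(x)$ for constant $u$. We use the following pointwise forms of the conditions in [LF08]. For a uniform index they reduce to the original ones.

**CQ\*** There are $\tilde u\in[-1,1]$ and $\delta>0$ with $h^{(k+1)}(x_0,\tilde u)-h^{(k+1)}(x_0,\bar u(t))<-\delta$ for a.e. small $t$.

**CQ\*\*** There is $\tilde u\in[-1,1]$ with $h^{(k+1)}(x_0,\tilde u)<0$.

**Assumption 1** On some interval $(0,\tau]$, the function $h(\bar x(\cdot))$ is either negative throughout or zero throughout.

Theorems 4.2 and 4.3 of [LF08] state that Assumption 1 together with either qualification gives (6). We do not use those theorems.

**Example 4.2** Consider a unit mass with a clock,

$$
\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=1,\qquad x_0=0.
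$$

Minimize $x_2(1)$ subject to $y=x_3x_2-\gamma x_1\ge0$, where $0<\gamma<2$. The index at $x_0$ is one and CQ\*\* holds. Since $(t^{-\gamma}x_1)'=t^{-1-\gamma}y$ and $x_1=O(t^2)$,

$$
x_2(1)=y(x(1))+\gamma\int_0^1t^{-1-\gamma}\,y(x(t))\,dt .
$$

Hence $u=0$ is optimal. The measure in this identity has infinite mass, so it is not a multiplier.

Suppose now that the index at $x_0$ is one and that $c=[f_0,f_1]y(x_0)\neq0$. Replacing $(f_1,u)$ by $(-f_1,-u)$ if necessary, **we normalize $c>0$**. Define two polynomials of degree at most two:

$$
Q(\omega)=(f_0+\omega f_1)^2y(x_0),\qquad R(\omega)=Q(\omega)+\tfrac c2(1-\omega^2).
$$

The polynomial $Q$ gives the inward acceleration under the constant control $\omega$, and CQ\*\* says that $Q$ is positive somewhere on $[-1,1]$. The polynomial $R$ plays the same role for the control of mean $\omega$ that equals $-1$ and then $+1$. Expansions along such two-arc paths are familiar from second-order controllability [Sor19].

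**Definition 4.3** *A point of index one is in* general position *if $c\ne0$, $f_1(x_0)\ne0$, $Q(\pm1)\ne0$, and neither $Q$ nor $R$ has a multiple zero in $(-1,1)$.*

### 4.2 Main Results

Consider the following two conditions.

**CQ°** $Q(-1)>0$, and either $Q(1)<0$ or $R>0$ on $[-1,1]$.

**(D)** There are $-1\le\omega_-<\omega_+\le1$ with $R(\omega_-)<0<Q(\omega_+)$.

With $X=f_0-f_1$ and $Y=f_0+f_1$, condition CQ° says that, at $x_0$,

$$
X^2y>0\quad\text{and}\quad\Big[\,Y^2y<0,\ \text{ or }\ Y^2y>0\text{ and }XYy>-\sqrt{X^2y\cdot Y^2y}\,\Big].
$$

Under (D) we have $Q(\omega_-)<0<Q(\omega_+)$. So $Q$ has exactly one zero $\hat\omega$ in $(\omega_-,\omega_+)$, and $Q'(\hat\omega)>0$.

**Theorem 4.4** *Let $x_0$ be a point of index one in general position. Exactly one of the following occurs.*

1. *CQ\*\* fails. Then there is no admissible process.*
2. *CQ° holds. Then, for all $g$ and $T$, every strong local minimizer is nondegenerate.*
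3. *(D) holds. Then there is a smooth process $(\hat x,\hat u)$, defined for small $t\geq0$ and independent of $g$ and $T$, with $h(\hat x)\equiv0$ and $\hat u(0)=\hat\omega$. For all $g$ and $T$, every strong local minimizer is nondegenerate or coincides with $(\hat x,\hat u)$ on an initial interval.*

Assumption 1 is not needed here. The next theorem shows that the exception in case 3 cannot be removed for any system.

**Theorem 4.5** *In case 3 of Theorem 4.4, let $g$ be any cost with $f_1g(x_0)>0$. The following hold for all sufficiently small $T$.*

*(a) The process $(\hat x,\hat u)$ is a strict strong local minimizer, and it is the unique global minimizer if $Q(-1)<0$. It satisfies Assumption 1, CQ\* and CQ\*\*, and it is degenerate.*

*(b) Fix a small $r>0$. Let $V(\varepsilon)$ be the infimum of $g(x(T))$ over trajectories with $\|x-\hat x\|_\infty\le r$ and $h(x(\cdot))\le\varepsilon$. There is $C>0$ such that, for small $\varepsilon>0$,*

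$$
C^{-1}\varepsilon^{\kappa}\le V(0)-V(\varepsilon)\le C\varepsilon^{\kappa},\qquad \kappa=\frac{Q'(\hat\omega)}{Q'(\hat\omega)+c}.
$$

Thus, at a point of index one in general position, CQ\*\* only expresses that admissible processes exist for short times. Where they do, **CQ° is necessary and sufficient for the nondegeneracy of all strong local minimizers, for all costs and horizons.** In Example 4.2 we have $\kappa=1-\gamma/2$, so every exponent in $(0,1)$ occurs.

**Example 4.6** Keep the dynamics of Example 4.2 and let

$$
y=\tfrac12x_2^2-\tfrac18x_3^2+\gamma\big(\tfrac12x_3x_2-x_1\big),\qquad\gamma>0.
$$

Then $c=\gamma$, and $Q(\omega)=\omega^2-\frac14$ does not depend on $\gamma$. Both extreme controls accelerate inward. Nevertheless degenerate minimizers exist for $\gamma<\frac12$, and none exists for $\gamma>\frac12$. So no condition on $h^{(2)}(x_0,\cdot)$ alone can be an exact criterion.

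Degeneracy is stable at every index.

**Theorem 4.7** *For every $k\ge1$ there are a dimension $n$, polynomial data $(f_0,f_1,h)$ and a linear cost $g$ with the following property. All smooth data sufficiently $C^{k+1}$-close to these on the unit ball have a point $x_0$ of index $k$ such that, for all small $T$, problem (P) has a unique global minimizer. This minimizer satisfies Assumption 1, CQ\* and CQ\*\*, and it is degenerate.*

**Corollary 4.8** *For a residual set of data $(f_0,f_1,h)$ on $\mathbb R^3$, in the Whitney $C^\infty$ topology, there is a discrete set $\mathcal D\subset\{h=0\}$, with one boundary arc issuing from each of its points, such that:*

- *for all $x_0$, $g$ and $T$, every degenerate strong local minimizer starts along one of these arcs;*
- *each of these arcs is a degenerate strong local minimizer for suitable $g$ and $T$.*

*There is a nonempty open set of data in which $\mathcal D$ is never empty.*

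The last result concerns the robustness of the uniform setting.

**Corollary 4.9** *(a) Suppose that the index at $x_0$ is one and uniform, that CQ\*\* holds, and that $Q(1)\ne0$. Then all strong local minimizers are nondegenerate for all smooth $C^2$-close data and all nearby initial states on the boundary.*

*(b) Suppose that the index at $x_0$ is at least two, uniform or not, and that $f_0,f_1,[f_0,f_1]$ are independent at $x_0$. Then there is a quadratic polynomial $\psi$ such that Theorem 4.5 applies at $x_0$ to the constraint $h-\varepsilon\psi$, for every $\varepsilon>0$.*

**Remark 4.10** Our degenerate examples do not have a uniform index. They show that uniformity cannot be dropped from [LF08], and they say nothing about its theorems when uniformity is imposed. We claim no exact criterion for several inputs, for $k\ge2$, or outside general position.

## 5 Proof of Main Results

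**Step 1: Multipliers from a repair estimate.** Deriving nondegeneracy from neighbouring feasible trajectories and exact penalization is a known strategy [RV99, Cla83]. We need the following version, in which only variations vanishing near $t=0$ have to be repaired.

**Lemma 5.1** *Let $(\bar x,\bar u)$ be a strong local minimizer, $0<\delta<T$ and $K_0>0$. For a control $u$, put $u^\theta=\bar u+\theta(u-\bar u)$ and $\varepsilon(\theta)=\max_{[0,\delta]}h(x^\theta)$. Suppose that, whenever $u=\bar u$ on an initial interval and $\theta>0$ is small, there is a control $\tilde u$, admissible on $[0,\delta]$, such that*

$$
\max_{[\delta,T]}|\tilde w-w^\theta|+\int_0^T|\tilde w-w^\theta|\le K_0\,\varepsilon(\theta). \tag{7}
$$

*Then $(\bar x,\bar u)$ is nondegenerate.*

**Proof.** By (3) and (7), there is $K$, independent of $u$, such that passing from $x^\theta$ to $\tilde x$ changes the cost, and the values of $h$ on $[\delta,T]$, by at most $K\varepsilon(\theta)$. Moreover $\tilde x\to\bar x$ uniformly as $\theta\to0$, because $\tilde w-w^\theta$ is 2-Lipschitz and tends to zero in $L^1$. Put

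$$
m_1(u)=\max\Big\{g_xz_u(T),\ \max_{E\cap[\delta,T]}h_xz_u\Big\},\qquad m_2(u)=\max_{E\cap[0,\delta]}h_xz_u,
$$

where $\max\emptyset=-\infty$. Note that $0\in E$.

Suppose that $m_1(u)+Km_2(u)<0$ for some $u$ equal to $\bar u$ near $0$. The formula for the directional derivative of a maximum gives $\varepsilon(\theta)=\theta m_2(u)+o(\theta)$. It also shows that, for small $\theta$, we have $h(\tilde x)<0$ on $[\delta,T]$ and $g(\tilde x(T))<g(\bar x(T))$. This contradicts minimality. Such controls are dense in $L^1$, so $m_1+Km_2\ge0$ for all controls.

Now $m_1(u)+Km_2(u)$ is the maximum of the left side of (1) over the pairs $(\lambda,\nu_1+K\nu_2)$ in which $\lambda\ge0$, $\nu_1\ge0$ is carried by $E\cap[\delta,T]$, $\lambda+\|\nu_1\|=1$, and $\nu_2$ is a probability measure on $E\cap[0,\delta]$. These pairs form a convex, weak\* compact set, and the left side of (1) is affine in $u$. By the minimax theorem, one of the pairs satisfies (1) for all $u$. It has $\lambda+\mu([\delta,T])\ge1$. ∎

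**Lemma 5.2** *If $f_0h(x_0)$ and $f_1h(x_0)$ are not both zero, every strong local minimizer is nondegenerate.*

**Proof.** If $f_1y(x_0)=0$, admissibility forces $f_0y(x_0)>0$. Then all controls are admissible on some $[0,\delta]$, and Lemma 5.1 applies with $\tilde u=u^\theta$.

Otherwise we may assume $f_1y(x_0)<0$. By (2), there are $\delta,c_0>0$ such that $\tilde u\le u$ implies

$$
y(\tilde x(t))-y(x(t))\ge c_0\,(w-\tilde w)(t)\quad\text{on }[0,\delta].
$$

Comparison with $\bar u$ shows that the control $-1$ is admissible on $[0,\delta]$. Take $\tilde w=\max\{-t,\ w^\theta-\varepsilon(\theta)/c_0\}$. This control equals $-1$ until $w^\theta-\tilde w$ reaches $\varepsilon(\theta)/c_0$, and equals $u^\theta$ afterwards. It is therefore admissible on $[0,\delta]$, and it satisfies (7). ∎

**Step 2: A criterion for degeneracy.** The next lemma detects a constraint $w\ge\hat w$ that is hidden in the state constraint.

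**Lemma 5.3** *Let $k\ge1$ and $\omega_-\ge-1$. Let $(\hat x,\hat u)$ be a process on $[0,T_0]$ with $y(\hat x)\equiv0$ and $\omega_-<\hat u<1$ a.e. Suppose there are $c_0,C_0>0$ and $0<\gamma'<2$ such that, for every control $u$, the coefficients in (2) for the pair $(u,\hat u)$ satisfy, for $0<s\le t\le T_0$,*

$$
\Gamma(t,s)\ge c_0t^{k-1},\qquad \beta(t)\le C_0t^k, \tag{8}
$$

$$
t\,\Gamma(t,s)\le\gamma'\beta(t)\quad\text{whenever }\ \omega_-t\le w(t)\le\hat w(t). \tag{9}
$$

*(i) If $T\le T_0$, every control that is admissible on $[0,T]$ and has $w(t)\ge\omega_-t$ there satisfies $w\ge\hat w$ on $[0,T]$.*

*(ii) If $f_1g(x_0)>0$ and $T$ is small, every such control other than $\hat u$ has a larger cost than $\hat u$, and no multiplier for $(\hat x,\hat u)$ satisfies (6).*

**Proof.** (i) Let $v=w-\hat w$ and $m=\sup_{(0,T]}v^-(t)/t\le2$. At a time with $v(t)<0$ we have $\beta(t)>0$, and admissibility gives

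$$
\beta(t)v^-(t)\le\int_0^t\Gamma(t,s)v^-(s)\,ds\le\tfrac12\gamma'\beta(t)\,m\,t .
$$

Hence $m\le\gamma'm/2$, so $m=0$.

(ii) For small $T$ we have $\beta_g\ge c_g>0$ and $|\Gamma_g|\le C$, with constants independent of $T$. Since $v\ge0$, the constraint at time $T$ and (8) give $c_0\int_0^Tv\le C_0Tv(T)$. Therefore

$$
g(x(T))-g(\hat x(T))\ge\Big(\frac{c_gc_0}{C_0T}-C\Big)\int_0^Tv .
$$

For small $T$ this is positive unless $v\equiv0$.

Let $(\lambda,\mu)$ be a multiplier. Since $|\hat u|<1$, we have $qf_1=0$ a.e., so equality holds in (1). Use the last statement of Lemma 2.1, and test with Lipschitz functions $v$ vanishing near $0$. This gives an identity of measures on $(0,T]$:

$$
\beta\,\mu=\lambda\beta_g(T)\,\delta_T+\Big(\int_{[s,T]}\Gamma(t,s)\,\mu(dt)-\lambda\Gamma_g(T,s)\Big)ds .
$$

Put $M(s)=\int_{[s,T]}t^{k-1}\mu(dt)$. Comparing the atoms at $T$ gives $M(s)\ge\lambda c_g/(C_0T)$. For small $T$, the expression in parentheses is thus at least $c_0M(s)/2$. Consequently

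$$
\mu(ds)\ge\frac{c_0}{2C_0}\,M(s)\,s^{-k}\,ds\quad\text{on }(0,T).
$$

The function $M$ is nonincreasing, $s^{-k}$ is not integrable at $0$, and $\mu$ is finite. Hence $M\equiv0$ on $(0,T]$, which gives $\mu((0,T])=0$ and $\lambda=0$. ∎

**Step 3: Expansions at a point of index one.** In Steps 3–6, $x_0$ has index one and is in general position. Let

$$
B(\omega)=(f_0+\omega f_1)f_1y(x_0)=\tfrac12\big(Q'(\omega)+c\big),
$$

and write $\omega=w(t)/t$. From (4) and the definition of $\Gamma$,

$$
f_1y(x(t))=tB(\omega)+O(t^2),\quad (f_0y+\omega f_1y)(x(t))=tQ(\omega)+O(t^2),\quad \Gamma(t,s)=c+O(t). \tag{10}
$$

Using (2) to compare $u$ on $[0,t]$ with the constant control $\omega$, we get

$$
y(x(t))=\tfrac12t^2Q(\omega)+c\Big(\tfrac12tw(t)-\int_0^tw\Big)+O(t^3). \tag{11}
$$

For given $w(t)$, the integral is smallest for the control that equals $-1$ and then $+1$. Hence

$$
y(x(t))\le\tfrac12t^2R(\omega)+O(t^3),\quad\text{with equality for that control.} \tag{12}
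$$

If CQ\*\* fails, general position gives $Q<0$ on $[-1,1]$. The function $\zeta(t)=t^{-2}\int_0^tw$ is bounded and satisfies $t\dot\zeta=\omega-2\zeta$. For an admissible process, (11) would bound $t\dot\zeta$ below by a positive constant near $0$. This is impossible, which proves case 1 of Theorem 4.4.

Suppose that CQ\*\* holds and CQ° fails. If $Q(-1)<0$, then (D) holds with $\omega_-=-1$, and we always make this choice. Otherwise $Q(\pm1)>0$ and $R$ takes a negative value, so (D) holds with $\omega_+=1$.

Both CQ° and (D) imply CQ\*\*, and they exclude each other. Indeed, under CQ° the polynomial $R\ge Q$ stays negative on $[-1,1]$ to the right of any point where it is negative. So exactly one of the three cases occurs.

**Step 4: The exceptional arc.** Assume (D), and consider

$$
S=(f_1y)f_0-(f_0y)f_1 .
$$

This is the normalized sliding field of Filippov's theory, in which $x_0$ is a two-fold point [Fil88, Tei90]. We have $Sy\equiv0$ and $S(x_0)=0$. The matrix $DS(x_0)$ has rank at most two and trace $c$.

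Put $e=(f_0+\hat\omega f_1)(x_0)$ and $\hat B=B(\hat\omega)>c/2$. The derivative of $f_1y$ along $e$ is $\hat B$, so $e\neq0$. Since $Q(\hat\omega)=0$, the derivative of $f_0y$ along $e$ is $-\hat\omega\hat B$. Hence $DS(x_0)e=\hat Be$. Every remaining eigenvalue equals $c-\hat B$ or $0$, and is smaller than $\hat B$.

We use the strong unstable manifold theorem [HPS77] in the following form. If the linearization of a smooth field at a zero has a simple positive eigenvalue exceeding the real parts of all the others, then there is a smooth locally invariant curve through that zero, tangent to the corresponding eigenvector.

On this curve $y\equiv0$, because $Sy=0$. The function $f_1y$ has a simple zero at $x_0$ along the curve. So $-f_0y/f_1y$ extends smoothly along the curve, with value $\hat\omega$ at $x_0$. With this feedback the velocity is $S/f_1y$, which is tangent to the curve. Its integral curve from $x_0$ is the required process $(\hat x,\hat u)$.

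We check the hypotheses of Lemma 5.3 with $k=1$ and small $T_0$. Since $B$ is affine, (10) gives

$$
\beta(t)=tB\Big(\frac{\omega+\hat\omega}2\Big)+O(t^2), \tag{13}
$$

and (8) follows. The affine function $\omega\mapsto Q'((\omega+\hat\omega)/2)$ is positive at $\hat\omega$. It is also positive at $\omega_-$, where it equals $Q(\omega_-)/(\omega_--\hat\omega)$. Hence there is $c_1>0$ such that

$$
\beta(t)\ge(\tfrac c2+c_1)\,t\quad\text{whenever }\omega_-t\le w(t)\le\hat w(t),\ t\le T_0. \tag{14}
$$

Together with $\Gamma=c+O(t)$, this gives (9). Finally, by (12) there is $c_2>0$ such that

$$
w(t)=\omega_-t\ \Longrightarrow\ y(x(t))\le-c_2t^2\qquad(t\le T_0). \tag{15}
$$

So for an admissible control, $w(t)-\omega_-t$ has a constant nonzero sign for $0<t\le\min\{T,T_0\}$.

**Step 5: End of the proof of Theorem 4.4.** Let $(\bar x,\bar u)$ be a strong local minimizer in case 2 or 3. In case 3, assume that it coincides with $(\hat x,\hat u)$ on no initial interval.

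Suppose first that $\bar u\equiv1$ or $\bar u\equiv-1$ near $0$. Since $Q(\pm1)\ne0$, we have $y(\bar x)>0$ on some $(0,\delta]$. Lemma 5.1 then applies with $\tilde u=u^\theta$. From now on we exclude these two possibilities.

Fix a small $\delta<T$. In particular, we require that up to time $\delta$ we have $\Gamma\ge c/2$, and that $Y^2y$ has the sign of $Q(1)$ along all trajectories. Define a lower barrier $\ell$ on $[0,\delta]$ as follows.

- If CQ° holds, or if (D) holds and $\bar w(t)<\omega_-t$, let $\ell(t)=-t$. In both situations $Q(-1)>0$.
- If (D) holds and $\bar w(t)>\omega_-t$, let $\ell=\hat w$.

Then $\ell$ is admissible on $[0,\delta]$ and $\ell\le\bar w$, by Lemma 5.3(i) in the second case. Also, $\bar w$ agrees with $\ell$ on no initial interval. For small $\sigma\ge0$ put

$$
\ell_\sigma(t)=\max\{\ell(t),\,t-\sigma\},\qquad w_\sigma=\min\{\bar w,\ell_\sigma\},\qquad A(\sigma)=\int_0^\delta(\bar w-w_\sigma).
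$$

The path $\ell_\sigma$ follows $\ell$ and then uses the control $+1$. The function $t-\bar w(t)$ is nondecreasing, and positive for $t>0$. So it first reaches $\sigma$ at a time $t_\sigma$ that tends to $0$ with $\sigma$. We have $w_\sigma=\ell_\sigma$ on $[0,t_\sigma]$ and $w_\sigma=\bar w$ on $[t_\sigma,\delta]$. The function $A$ is continuous and nondecreasing, $A(0)=0$, and $A(\sigma)>0$ for $\sigma>0$.

*Claim: $w_\sigma$ is admissible on $[0,\delta]$ for small $\sigma>0$.*

For $t\ge t_\sigma$ this follows from (2) and $\Gamma>0$. It remains to treat the arc with control $+1$ that ends at $t_\sigma$. We know that $y\ge0$ at both of its ends, and $\ddot y=Y^2y$ along it. If $Q(1)<0$, concavity proves the claim. If $Q(1)>0$, then $y$ is convex along the arc, and there are three cases.

- If $\ell=\hat w$, the arc starts with $\dot y=(1-\hat u)f_1y>0$, so $y$ increases along it.
- If CQ° holds, then $R>0$ on $[-1,1]$, and the equality case of (12) applies.
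- If (D) holds and $\bar w(t)<\omega_-t$, prolong the arc to the time $\sigma/(1-\omega_-)$, at which $\ell_\sigma(t)=\omega_-t$. This time exceeds $t_\sigma$, and $y$ is negative there by (15). A convex function that is nonnegative at $t_\sigma$ and negative later is nonnegative before $t_\sigma$.

This proves the claim.

Now let $u=\bar u$ on $[0,s]$, with $0<s<\delta$. For small $\theta$, choose $\sigma$ with $A(\sigma)=2\varepsilon(\theta)/c$ and $t_\sigma\le s$. Let $\tilde w=w_\sigma$ on $[0,s]$ and $\tilde w=w^\theta$ on $[s,T]$. The claim gives admissibility on $[0,s]$. On $[s,\delta]$, (2) gives

$$
y(\tilde x(t))\ge y(x^\theta(t))+\tfrac c2A(\sigma)\ge0 .
$$

Estimate (7) holds with $K_0=2/c$, independently of $u$ and $s$. Lemma 5.1 completes the proof. ∎

**Step 6: Proof of Theorem 4.5.** (a) Since $\beta_g\ge c_g>0$, formula (2) for $g$ and Gronwall's inequality give $\|w-\hat w\|_\infty\le C\|x-\hat x\|_\infty$. Choose $r$ so small that $\|x-\hat x\|_\infty\le r$ implies $w(T)>\omega_-T$. By (15), admissible processes in this neighbourhood satisfy $w(t)\ge\omega_-t$ throughout. If $\omega_-=-1$, all processes do. Lemma 5.3 now gives minimality and degeneracy. Assumption 1 is clear. Both qualifications hold with $\tilde u=\omega_+$, because $Q(\hat u(t))\to0$ as $t\to0$.

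(b) Put $\gamma=c/\hat B$, so that $\kappa=1-\gamma/2$. For a competitor in the definition of $V(\varepsilon)$, let

$$
v=w-\hat w,\qquad N(t)=\frac\varepsilon c+\int_0^tv^- .
$$

*Upper bound.* By (15), $w(t)>\omega_-t$ on $[t_0,T]$, where $t_0=2\sqrt{\varepsilon/c_2}$. Also $N(t_0)\le C\varepsilon$. At times in $[t_0,T]$ with $v<0$, the relaxed constraint gives

$$
\beta\dot N\le\varepsilon+\int_0^t\Gamma v^-\le(c+Ct)N. \tag{16}
$$

By (14), for small $T$ there is $\gamma'<2$ with $t\dot N\le\gamma'N$ on all of $[t_0,T]$. Integrating, we obtain

$$
v^-(t)/t\le C\,(t_0/t)^{2-\gamma'} .
$$

By (13) and (14), at times with $v<0$ we therefore have

$$
\frac{ct}{\beta(t)}=\gamma+O\big(t+(t_0/t)^{2-\gamma'}\big). \tag{17}
$$

The integral of this error against $dt/t$ over $[t_0,T]$ is bounded independently of $\varepsilon$. So (16) yields $N(T)\le C\varepsilon(T/t_0)^\gamma\le C\varepsilon^\kappa$.

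The relaxed constraint at time $T$ gives $\int_0^Tv^+\le CTv^+(T)+CN(T)$. Moreover $v^-(T)\le\gamma'N(T)/T$. Insert these bounds in (2) for $g$:

$$
g(x(T))-g(\hat x(T))\ge(c_g-CT)\,v^+(T)-CN(T)/T .
$$

For fixed small $T$, this gives $V(0)-V(\varepsilon)\le C\varepsilon^\kappa$.

*Lower bound.* Choose a small interval $J=[\hat\omega-\rho,\hat\omega+\rho]\subset(\omega_-,\omega_+)$ on which $B>0$ and $|\omega-Q/B|<1$. Use the constant control $\hat\omega-\rho$ until $y$ first reaches $-\varepsilon$. This happens at a time, again denoted $t_0$, that is comparable to $\sqrt\varepsilon$. Afterwards use the feedback $u=-f_0y/f_1y$, which keeps $y=-\varepsilon$. By (10),

$$
t\dot\omega=u-\omega=-Q(\omega)/B(\omega)+O(t).
$$

For small $T$, the interval $J$ is thus forward invariant and $|u|<1$. So the process is defined on $[0,T]$.

We have $v<0$ on $(0,t_0]$. Afterwards $\beta v=-\varepsilon+\int_0^t\Gamma v$, so $v$ stays negative. Hence (16) and (17) hold again, and so does the reverse inequality $\beta\dot N\ge(c-Ct)N$. It follows that $N(T)$ is comparable to $\varepsilon^\kappa$, and that $|v(T)|\ge c_3N(T)/T$ with $c_3>0$ independent of $T$. In particular $\int|v|\to0$, so the trajectory is within $r$ of $\hat x$ for small $\varepsilon$. Finally,

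$$
g(x(T))-g(\hat x(T))\le-(c_gc_3/T-C)\,N(T),
$$

which gives the lower bound. ∎

**Step 7: Proof of Theorem 4.7.** Take state variables $\xi_I$ for words with $1\le|I|\le k+1$, and $p_I$ for words with $|I|\le k$. With $\xi_\emptyset=1$, define the model by

$$
\dot\xi_{Ij}=\xi_Iu_j,\qquad\dot p_I=0,\qquad
y=\xi_0^{k-1}\big(\xi_0\xi_1-\tfrac12\xi_{10}\big)+\sum_{|I|\le k}p_I\xi_I,\qquad g=\xi_1 .
$$

The functions $f_Iy$ with $|I|=k+1$ are constants. Along trajectories from the origin,

$$
y(x(t))=t^{k}w(t)-\tfrac12t^{k-1}\int_0^tw. \tag{18}
$$

*Persistence of the point.* The map $x\mapsto(f_Iy(x))_{|I|\le k}$ vanishes at the origin, and its derivative there with respect to $(p_I)$ is the identity. Fix a small $\eta>0$, depending only on $k$. By the implicit function theorem, all sufficiently $C^{k+1}$-close data have a point $x_0$ near the origin with the following properties:

- $f_Iy(x_0)=0$ for $|I|\le k$;
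- for $|I|=k+1$, the number $f_Iy(x_0)$ is within $\eta$ of its model value;
- $f_1g(x_0)>0$.

In particular the index at $x_0$ is $k$. Below, the constants in $O(\eta)$ depend only on $k$.

*The boundary arc.* Consider the map $G(u)(t)=t^{-k}\frac d{dt}y(x(t))$ from the unit ball of $L^\infty[0,T_0]$ to $L^\infty[0,T_0]$. For the model it is a linear operator $L$, by (18).

This operator has a right inverse $L^{-1}$ whose norm is bounded independently of $T_0$. Given $\phi\in L^\infty$, put

$$
\chi=t^{1-k}\int_0^ts^k\phi(s)\,ds,\qquad \pi=t^{1/2}\int_0^ts^{-3/2}\chi(s)\,ds,\qquad L^{-1}\phi=\ddot\pi .
$$

Then $t\dot\pi-\pi/2=\chi$, so $L\ddot\pi=\phi$. Up to constant factors, $|\chi|$ and $|\pi|$ are bounded by $t^2\|\phi\|$, and $|\dot\chi|$ and $|\dot\pi|$ by $t\|\phi\|$. The identity $t\ddot\pi=\dot\chi-\dot\pi/2$ gives the required bound.

Apply (4), with $m=k$, to $f_0y$ and $f_1y$. The first sum vanishes. The second shows that $G-L$ has supremum and Lipschitz constant $O(\eta)+O(T_0)$ on the unit ball. For small $\eta$ and $T_0$, the map $u\mapsto-L^{-1}(G-L)(u)$ is therefore a contraction of the ball of radius $\frac12$. Its fixed point $\hat u$ has $G(\hat u)=0$, that is, $y(\hat x)\equiv0$.

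*Degeneracy.* Apply (5) to $y$ with $Z=f_1$, $m=k$, and with $Z=[f_0,f_1]$, $m=k-1$. Only words of total length $k+1$ contribute. In the model the remainders vanish, and (18) shows that $\beta=t^k$ and $\Gamma=\frac12t^{k-1}$. Hence, for the perturbed data and all controls,

$$
\beta(t)=t^k\big(1+O(\eta)+O(t)\big),\qquad\Gamma(t,s)=t^{k-1}\big(\tfrac12+O(\eta)+O(t)\big).
$$

Lemma 5.3 applies with $\omega_-=-1$ and $\gamma'=1$. So for small $T$ the process $(\hat x,\hat u)$ is the unique global minimizer, and it is degenerate. Assumption 1 holds because $y(\hat x)\equiv0$. Finally, (18) gives

$$
h^{(k+1)}(x_0,u)=-\tfrac34(k+1)!\,u+O(\eta),
$$

so CQ\* and CQ\*\* hold with $\tilde u=1$. ∎

**Step 8: Proofs of the corollaries.** *Corollary 4.8.* In the space of 2-jets of the data, consider the set $h=f_0h=f_1h=0$. Its part with $h_x=0$ has codimension four. The rest is a connected analytic manifold of codimension three.

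General position holds wherever $c$, $|f_1|^2$, $Q(\pm1)$ and the discriminants of $Q$ and $R$ are nonzero. These are polynomials in the jet, and all are nonzero in Example 4.2. So general position fails only on a semialgebraic set of codimension at least four.

By Thom's transversality theorem, for generic data on $\mathbb R^3$ the solutions of $h=f_0h=f_1h=0$ are isolated points of index one in general position. Let $\mathcal D$ consist of those that satisfy (D). The two assertions follow from Lemma 5.2 and Theorems 4.4 and 4.5.

In Example 4.2 with $\gamma=\frac12$, the functions $y$, $f_0y=x_2/2$ and $f_1y=x_3$ have independent differentials at the origin. Their common zero therefore persists under perturbation. So do general position and (D), which are open conditions.

*Corollary 4.9(a).* Here $f_1y\equiv0$ near $x_0$, so $B=0$. The index condition gives $c\ne0$ and $f_1(x_0)\ne0$. After normalization, $Q'=-c$ and $R'=-c(1+\omega)$. Thus CQ\*\* means $Q(-1)>0$. Together with $Q(1)\ne0$, this gives general position and CQ°, both of which are open conditions. For close data, every nearby boundary point is therefore covered by Lemma 5.2 or by case 2 of Theorem 4.4.

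*Corollary 4.9(b).* By the independence assumption, we can choose $\psi(x_0)=0$ and the gradient of $\psi$ so that $f_0\psi=f_1\psi=0$ and $[f_0,f_1]\psi=1$ at $x_0$. We can then choose its Hessian so that $(f_0+\omega f_1)^2\psi(x_0)=2\omega$ for all $\omega$. All Lie derivatives of $h$ of order at most two along $f_0,f_1$ vanish at $x_0$. Hence $h-\varepsilon\psi$ has index one there, with $c=\varepsilon$ and $Q(\omega)=2\varepsilon\omega$. The point is in general position, and (D) holds with $\omega_\pm=\pm1$. ∎

## References

[AA97] A. V. Arutyunov and S. M. Aseev. Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints. *SIAM J. Control Optim.*, 35:930–952, 1997.

[BC26] J. Becerril and K. Cortez. Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834, 2026.

[CKR21] G. Colombo, N. T. Khalil, and F. Rampazzo. Rotational controls and uniqueness of constrained viscosity solutions of Hamilton–Jacobi PDE. arXiv:2110.08530, 2021.

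[Cla83] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[FF15] F. A. C. C. Fontes and H. Frankowska. Normality and nondegeneracy for optimal control problems with state constraints. *J. Optim. Theory Appl.*, 166:115–136, 2015.

[FFV99] M. M. A. Ferreira, F. A. C. C. Fontes, and R. B. Vinter. Nondegenerate necessary conditions for nonconvex optimal control problems with state constraints. *J. Math. Anal. Appl.*, 233:116–129, 1999.

[Fil88] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, Dordrecht, 1988.

[Fon05] F. A. C. C. Fontes. Nondegenerate necessary conditions for linear optimal problems with higher index state constraints. In *Proceedings ECC-CDC'05*, pages 2149–2151, Seville, 2005.

[FV94] M. M. A. Ferreira and R. B. Vinter. When is the maximum principle for state constrained problems nondegenerate? *J. Math. Anal. Appl.*, 187:438–467, 1994.

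[Goh66] B. S. Goh. Necessary conditions for singular extremals involving multiple control variables. *SIAM J. Control*, 4:716–731, 1966.

[HPS77] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer, 1977.

[KP23] D. Karamzin and F. L. Pereira. On higher-order state constraints. *SIAM J. Control Optim.*, 61:1913–1933, 2023.

[LF08] S. O. Lopes and F. A. C. C. Fontes. On the degeneracy phenomenon for nonlinear optimal control problems with higher index state constraints. Officina Mathematica report, Universidade do Minho, 2008.

[LFP13] S. O. Lopes, F. A. C. C. Fontes, and M. d. R. de Pinho. An integral-type constraint qualification to guarantee nondegeneracy of the maximum principle for optimal control problems with state constraints. *Systems Control Lett.*, 62:686–692, 2013.

[RV99] F. Rampazzo and R. B. Vinter. A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control. *IMA J. Math. Control Inform.*, 16:335–351, 1999.

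[RV00] F. Rampazzo and R. B. Vinter. Degenerate optimal control problems with state constraints. *SIAM J. Control Optim.*, 39:989–1007, 2000.

[Sor19] P. Soravia. Some results on second order controllability conditions. arXiv:1905.09585, 2019.

[Tei90] M. A. Teixeira. Stability conditions for discontinuous vector fields. *J. Differential Equations*, 88:15–29, 1990.

[Vin00] R. Vinter. *Optimal Control*. Birkhäuser, Boston, 2000.
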